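# Single-Price Auctions for Federated Learning with Exponentially Rare Manipulation in Smooth Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a performance-based auction for federated learning (FL), a data seller trains a model with each of $N$ buyers and charges according to the measured improvements. A profit-maximizing seller has had to choose between a single price with approximate truthfulness and exact truthfulness with different prices. We show that smooth noise in the measurements almost removes this conflict. Suppose that buyers are risk neutral, that their scores (value times test improvement) are bounded and independent, and that the average score density is $s$-Hölder with a known bound, where $0<s\le2$. For every $t\in[\ln N,N]$, we construct an auction that always posts one price and in which, with probability at least $1-e^{-t}$ over the scores, truthful reporting is an exact best response for all buyers at once. Its expected profit is within $O(N(t/N)^{s/(2s+1)}\ln(2N/t))$ of the best single price in hindsight. For $s=2$ this is $O(N^{3/5}t^{2/5}\ln N)$. We also prove that the exponent of $N$ is optimal, for unlimited supply and a sufficiently large Hölder bound. It cannot be lowered even by single-price auctions that only limit the expected gain from lying to $N^{-2}$, and no further smoothness brings it below $3/5$.

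## 1 INTRODUCTION

An owner of valuable data needs a reason to train models with parties that have little data. Li et al. [11] supply one through an auction. Each buyer bids her income per unit of model improvement, the seller trains with every buyer, and winners are chosen by the product of bid and test improvement.

For a seller who maximizes profit, Li et al. offer two kinds of mechanisms. The first is the exponential mechanism (EM) [12]. It posts one price, so no buyer envies another, but it is only approximately truthful. The second is the random sampling mechanism (RSM) [3]. It is truthful, but it charges two prices, so a buyer can lose while another with a lower score wins.

This choice appears to be forced. Goldberg and Hartline [8] proved that no truthful envy-free auction earns a constant fraction of the optimal profit on worst-case inputs. The single-price auctions that we know of for continuous values therefore settle for incentive errors that are inverse polynomial in $N$. This includes results for independent random values [6].

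The inputs of an FL auction, however, are not worst case. Every score contains the noise of a test. Li et al. bound the harm done by this noise. We ask whether it can also reconcile a single price with truthfulness, and at what cost to the seller.

**Challenges.** Three obstacles stand in the way.

*C1. Small influence does not give exact incentives.* With continuous scores, a buyer whose report has any first-order effect on her own surplus has a profitable lie. This effect must be cancelled exactly.

*C2. One price must serve everyone.* Ignoring each buyer's own report produces a different price for each buyer. Rounding the statistics of the reports preserves one price, but it fails whenever a buyer is pivotal, which happens with inverse-polynomial probability.

*C3. Lower bounds may use only typical inputs.* An auction for a smooth market may earn nothing on unlikely profiles, so worst-case constructions do not bound its loss.

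**Contributions.** Our results concern risk-neutral buyers with independent bounded scores whose average density is $s$-Hölder (Assumption 1).

*1) One price with exponentially rare manipulation.* For $s\le2$ and a known Hölder bound, we give a single-price auction in which no buyer can gain by lying, except with probability $e^{-t}$ over the scores (Theorem 4.5). Its loss is $O(N(t/N)^{s/(2s+1)}\ln(2N/t))$, under any cap on the number of winners. In particular, a loss of any fixed fraction of $N$ allows failure probability $e^{-\Omega(N)}$. A variant is truthful in expectation on every input and is envy-free except with probability $e^{-t}$ (Corollary 4.6).

*2) The optimal exponent of the loss.* For unlimited supply and a large enough Hölder bound, we prove a lower bound of $\Omega(N^{3/5})$ for $s\ge2$ and $\Omega(N^{(s+1)/(2s+1)}/\ln^2N)$ for $s<2$ (Theorem 5.1). It holds even if the gain from lying is only required to be at most $N^{-2}$ on average. For $s\le 2$, the optimal loss per buyer is thus $N^{-s/(2s+1)}$ up to logarithmic factors, which is the minimax rate of density estimation [19].

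*3) A barrier for rounding methods.* In the setting of the lower bound, a single-price auction with loss below a small constant times $N$ is manipulable with probability $\Omega(1/N)$ by buyers who know its coins (Proposition 5.5). Our guarantee is therefore out of reach for methods that are truthful for most fixed coins.

**Table 1: Profit-oriented auctions with $K=N$. The first two rows need no distributional assumption. The last two use Assumption 1 with $s=2$.**

| Auction | Single price | Incentive guarantee | Loss |
|---|---|---|---|
| EM [11, 12] | always | gain from lying $O(\epsilon)$ | $O(\epsilon^{-1}\ln N)$ |
| RSM [3, 11] | no | truthful | $\tilde O(\sqrt N)$ |
| Theorem 4.5 | always | no gain, with probability $1-e^{-t}$ | $O(N^{3/5}t^{2/5}\ln N)$ |
| Corollary 4.6 | with probability $1-e^{-t}$ | truthful in expectation | $O(N^{3/5}t^{2/5}\ln N)$ |

## 2 BACKGROUND

We use the template of [11], with one seller and $N\ge2$ buyers. Buyer $i$ has a private income-improvement rate $v_i$, and her model shows test improvement $\hat\alpha_i$. Her *score* is $\phi_i=v_i\hat\alpha_i$, scaled to lie in $[-1,1]$. By changing her bid or her test result, she can submit any *report* $z_i\in[-1,1]$ instead.

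An auction maps the reports to random allocations $x_i\in\{0,1\}$ and payments $\mathsf{pay}_i\in[0,1]$. At most $K\le N$ models may be released. Buyers are risk neutral, with utility $\phi_ix_i-\mathsf{pay}_i$. As in the truthfulness theorems of [11], utility refers to the test improvement.

**Definition 2.1 (Single price).** An outcome is *single-price* if, for some $p\ge0$, all buyers with $z_i>p$ win, all with $z_i<p$ lose, and $\mathsf{pay}_i=p\,x_i$ for every $i$.

Such an outcome is envy-free and individually rational (IR) for truthful buyers. Let $\theta$ be the larger of $0$ and the $(K+1)$-th highest report, with $\theta=0$ if $K=N$. Define
$$\mathsf{Rev}(p)=p\cdot|\{i:z_i>p\}|,\qquad \mathsf{OPT}=\sup_{p\ge\theta}\mathsf{Rev}(p).$$
The *loss* of an auction is $\mathbb E[\mathsf{OPT}-\sum_i\mathsf{pay}_i]$ under truthful reports.

### 2.1 Truthfulness in Auctions

A score profile is *manipulable* if some buyer can strictly raise her expected utility by lying while the others report truthfully. The expectation is over the auction's coins only, so the buyer may know all scores. An auction is *truthful in expectation* if no profile is manipulable.

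**Definition 2.2 (Errors).** For random scores, let

- $\beta$ be the probability that the profile is manipulable;
- $\omega=\max_i\mathbb E[\omega_i(\phi_i)]$, where $\omega_i(v)$ is the supremum of the expected gains that buyer $i$ with score $v$ can obtain by lying when she does not know the other scores;
- $\delta$ be the probability that the outcome under truthful reports is not single-price.

In an IR auction a lie gains at most $1$, so $\omega\le\beta$. Our upper bound controls $\beta$, while our lower bound assumes only a bound on $\omega$.

### 2.2 Surplus Curves

A random price $p$ is described by its *surplus curve* $\Phi(v)=\mathbb E(v-p)_+$, whose right derivative is the distribution function of $p$. Write $\Phi(v;z)$ to show its dependence on one buyer's report $z$. When this function is smooth, a buyer with score $\phi$ who reports $z$ obtains
$$\Phi(z;z)+(\phi-z)\,\partial_v\Phi(z;z).$$
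The derivative of this expression in $z$, at $z=\phi$, is $\partial_z\Phi(v;z)|_{v=z}$. EM makes this derivative small. We will make it zero, by building a single curve whose value at each point $v$ is insensitive, to first order, to reports located at $v$.

## 3 SMOOTH MARKETS

Write $s=n+\sigma$ with an integer $n\ge0$ and $\sigma\in(0,1]$. The Hölder norm $\|f\|_s$ is the maximum of the sup norms of $f,\dots,f^{(n)}$ and the $\sigma$-Hölder constant of $f^{(n)}$, all taken on $\mathbb R$.

**Assumption 1 ($(s,\Lambda)$-smooth market).** *The scores are independent and lie in $[-1,1]$. The average of their $N$ distributions has a density $f$ with $\|f\|_s\le\Lambda$.*

The seller knows $s$ and $\Lambda$, but not $f$. A market that is $(s,\Lambda)$-smooth with $s>2$ is also $(2,\Lambda)$-smooth. Below, $c$ and $C$ denote positive constants that depend only on $s$ and $\Lambda$ and may change from line to line.

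**Remark 1.** Let $\hat\alpha_i=\bar\alpha_i+\eta_i$, where $\bar\alpha_i$ is the production improvement and $\eta_i$ is the test noise. Suppose that the $\eta_i$ are independent with densities of norm at most $\Lambda'$, that $v_i\in[b_{\min},1]$ with $b_{\min}>0$, and that $|\hat\alpha_i|\le1$. Then Assumption 1 holds with $\Lambda=\Lambda'b_{\min}^{-1-s}$, even if an adversary chooses all $v_i$ and $\bar\alpha_i$. The sub-Gaussian condition of [11] does not by itself imply smoothness.

Let $F$ be the distribution function of $f$, and let $\rho(p)=p(1-F(p))$. Symmetrization and Doob's inequality give, under truthful reports,
$$Z:=\sup_{p\ge0}|\mathsf{Rev}(p)-N\rho(p)|,\qquad \mathbb EZ\le4\sqrt N.\tag{1}$$

## 4 A SINGLE-PRICE AUCTION WITH BLIND SPOTS

The mechanism has two parameters, $h\in(0,1]$ and $B\ge1$. Put $\gamma=1/200$ and $\epsilon=\gamma h/B$.

**Candidate lotteries.** For integers $|j|\le\lceil1/h\rceil$, let $P_j=jh+h\xi$, where $\xi$ is standard logistic. There are at most $5/h$ candidates. Let $G_j$ and $g_j$ be the distribution function and density of $P_j$. The logistic density $g$ satisfies $g\le1/4$, $|g'|\le g$ and $|g''|\le g$. Hence
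$$g_j\le\frac1{4h},\qquad |g_j'|\le\frac{g_j}h,\qquad |g_j''|\le\frac{g_j}{h^2}.\tag{2}$$
Candidate $j$ posts the price $\max\{P_j,\theta\}$. Its surplus curve on $[\theta,\infty)$ and its expected profit are
$$u_j(v)=\int_\theta^vG_j(y)\,dy,\qquad R_j=\sum_{i:z_i>\theta}\Big(\theta G_j(\theta)+\int_\theta^{z_i}y\,g_j(y)\,dy\Big).$$

**Blind spots.** Moving a report $z_i>\theta$ changes $R_j$ at rate $z_ig_j(z_i)$. We cancel this effect locally with the kernel
$$k(y)=y(1-y^2)^4\big(1-\tfrac{13}3y^2\big)\quad(|y|\le1),$$
extended by zero. It is odd and $C^3$, with $k'(0)=1$, $k''(0)=0$ and $\int k=\int yk(y)\,dy=0$. Let $\kappa=\max_{0\le m\le3}\|k^{(m)}\|_\infty$. For $v\ge\theta$, define
$$Y(v)=h\sum_ik\Big(\frac{z_i-v}h\Big),\qquad e_j(v)=\epsilon\,v\,g_j(v)\,Y(v),$$
$$\pi_j(v)=\frac{\exp(\epsilon R_j-e_j(v))}{\sum_l\exp(\epsilon R_l-e_l(v))},\qquad \Phi(v)=\sum_j\pi_j(v)\,u_j(v).\tag{3}$$
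Without the terms $e_j$, this would be the surplus curve of EM over the candidates. With them, the weights depend on $v$, and it is no longer clear that $\Phi$ is the surplus curve of any price. The following condition will ensure that it is.

A report profile is *regular* if
$$\Big|\sum_ik^{(m)}\Big(\frac{z_i-v}h\Big)\Big|\le B\qquad\text{for } m=0,1,2\text{ and all }v\ge0.\tag{4}$$
Buyer $i$ is *safe* if the profile is regular for every report she could make. Safety depends only on the other buyers' reports.

> **Sub-mechanism 1: Blind-spot exponential mechanism (BEM)**
>
> If the reports are not regular, post $p=1$. Otherwise, sample $p\in[\theta,\infty)$ with distribution function $G=\Phi'$.
>
> **Allocation rule:** release models to the buyers with $z_i>p$.
>
> **Payment rule:** each winner pays $p$.

Since $p\ge\theta$, there are at most $K$ winners. BEM replaces the last stage of the template in [11] and needs no additional training.

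### 4.1 Truthfulness and Profit on Regular Profiles

Let $\bar g(v)=\sum_j\pi_j(v)g_j(v)$.

**Lemma 4.1.** *On a regular profile, $|\Phi''-\bar g|\le70\gamma\,\bar g$ on $[\theta,\infty)$. The function $G=\Phi'$ is a distribution function on $[\theta,\infty)$, and the corresponding price has surplus curve $\Phi$.*

*Proof.* The function $Y$ vanishes on $[2,\infty)$. There the weights are constant, $\Phi''=\bar g$, and $G(v)\to1$ as $v\to\infty$.

Now let $v\in[\theta,2]$. By (2), the function $vg_j(v)$ and its first two derivatives are bounded in absolute value by $2g_j$, $3g_j/h$ and $4g_j/h^2$. Regularity gives $|Y^{(m)}|\le Bh^{1-m}$. Since $\epsilon B=\gamma h$,
$$|e_j|\le2\gamma h^2g_j,\qquad |e_j'|\le5\gamma hg_j,\qquad |e_j''|\le12\gamma g_j.\tag{5}$$
Write $\langle\cdot\rangle$ for the average over $j$ under $\pi(v)$. Differentiating (3) gives
$$\pi_j'=-\pi_j(e_j'-\langle e'\rangle),$$
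$$\pi_j''=\pi_j\big[(e_j'-\langle e'\rangle)^2-\langle(e'-\langle e'\rangle)^2\rangle-e_j''+\langle e''\rangle\big].$$
By (2) and (5),
$$\sum_j|\pi_j'|\le10\gamma\bar g,\qquad \sum_j|\pi_j''|\le2\langle e'^2\rangle+2\langle|e''|\rangle\le25\gamma\bar g.$$
We have $\Phi''=\bar g+2\sum_j\pi_j'G_j+\sum_j\pi_j''u_j$, with $G_j\le1$ and $u_j\le2$. This proves the bound, and shows that $G$ is increasing.

Finally, $u_j(\theta)=0$ gives $\Phi(\theta)=0$ and $G(\theta)=\sum_j\pi_j(\theta)G_j(\theta)\ge0$. So $G$ is a distribution function, and $\mathbb E(v-p)_+=\int_\theta^vG=\Phi(v)$. □

**Lemma 4.2.** *For a safe buyer, truthful reporting maximizes expected utility, whatever her score.*

*Proof.* Fix the other reports. Let $\theta_i$ be the larger of $0$ and their $K$-th highest value, with $\theta_i=0$ if $K=N$. When buyer $i$ reports $z$, let $X(z)$ be her winning probability and let $U(z)=\mathbb E(z-p)_+$.

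If $z\le\theta_i$, then $\theta\ge z$ and $U(z)=X(z)=0$. If $z>\theta_i$, then $\theta=\theta_i$, and Lemma 4.1 gives $U(z)=\Phi(z;z)$ and $X(z)=\partial_v\Phi(z;z)$. In this range, define
$$D_j(v,z)=\partial_z[\epsilon R_j-e_j(v)]=\epsilon\Big[zg_j(z)-vg_j(v)\,k'\Big(\frac{z-v}h\Big)\Big].$$
Then $\partial_z\Phi=\sum_j\pi_j(D_j-\langle D\rangle)u_j$. Because $k'(0)=1$, every $D_j$ vanishes at $v=z$. Hence $\partial_z\Phi=0$ there, and $U'=X$.

Because $k''(0)=0$, we have $|\partial_vD_j|\le3\epsilon g_j/h\le3\gamma g_j$ at $v=z$. Using $D_j=0$ and $u_j\le1$, we obtain $|\partial_v\partial_z\Phi|\le6\gamma\bar g$ at $v=z$. Thus
$$X'(z)=\partial_v^2\Phi+\partial_v\partial_z\Phi\ge(1-76\gamma)\bar g>0.$$
Also $0\le U(z)\le z-\theta_i$, so $U$ is continuous at $\theta_i$. It follows that $U$ is convex on $[-1,1]$ with subgradient $X$. A buyer with score $\phi$ who reports $z$ obtains $U(z)+(\phi-z)X(z)\le U(\phi)$. □

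**Lemma 4.3.** *On a regular profile,*
$$\mathsf{OPT}-\mathbb E\,\mathsf{Rev}(p)\le2\big(\mathsf{OPT}-\max_jR_j\big)+2\epsilon^{-1}\ln(5/h).$$

*Proof.* Let $\pi_j^0\propto e^{\epsilon R_j}$, and let $p^0=\max\{P_j,\theta\}$ with $j\sim\pi^0$. By (2) and (5), $|e_j|\le\gamma/2$, so $\pi_j(v)\le e^\gamma\pi_j^0$. By Lemma 4.1, the density of $p$ on $(\theta,\infty)$ is at most twice that of $p^0$. The same holds for their atoms at $\theta$.

Since $\mathsf{OPT}-\mathsf{Rev}$ is nonnegative on $[\theta,\infty)$, the loss of $p$ is at most twice that of $p^0$. Finally, $\sum_j\pi_j^0R_j\ge\max_jR_j-\epsilon^{-1}\ln(5/h)$, because the entropy of $\pi^0$ is at most $\ln(5/h)$. □

### 4.2 Guarantees in Smooth Markets

Let $0<s\le2$ and $\ln N\le t\le N$. For a sufficiently large constant $C_0=C_0(s,\Lambda)$, set
$$h=(t/N)^{1/(2s+1)},\qquad B=C_0Nh^{1+s}.\tag{6}$$

**Lemma 4.4.** *Under Assumption 1 and truthful reports, all buyers are safe with probability at least $1-e^{-t}$.*

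*Proof.* For $m\le2$, integration by parts shows that $k^{(m)}$ is orthogonal to affine functions. By Taylor's theorem, the mean of the sum in (4) satisfies
$$\Big|Nh\int k^{(m)}(y)f(v+hy)\,dy\Big|\le2\kappa\Lambda Nh^{1+s}.$$
The summands are independent and bounded by $\kappa$, and their total variance is at most $2\kappa^2\Lambda Nh$. By Bernstein's inequality, the sum is within $C(\sqrt{Nht}+t)\le CNh^{1+s}$ of its mean, except with probability $2e^{-8t}$.

The sums vanish for $v\ge2$. Take a grid on $[0,2]$ with spacing at most $h/N$ and at most $4N^2$ points. Between adjacent points, each sum changes by at most $\kappa$. A union bound gives failure probability at most $24N^2e^{-8t}\le e^{-t}$.

Since $Nh^{1+s}\ge t\ge\ln2$, we can choose $C_0$ so that, outside this failure event, (4) holds with $B/2$ in place of $B$, and so that $B\ge4\kappa$. Changing one report changes each sum by at most $2\kappa$, so every buyer is safe. □

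**Theorem 4.5.** *Let $0<s\le2$, $\ln N\le t\le N$ and $1\le K\le N$. BEM with parameters (6) always produces a single-price outcome. In every $(s,\Lambda)$-smooth market it has $\beta\le e^{-t}$ and loss at most*
$$C\,N\,(t/N)^{s/(2s+1)}\ln(2N/t).$$

*Proof.* The bound on $\beta$ follows from Lemmas 4.2 and 4.4. For the loss, we first show that
$$\mathsf{OPT}-\max_jR_j\le2Z+CNh^s.\tag{7}$$
Let $p^*$ maximize $\rho$ on $[\theta,\infty)$. We may take $p^*\le1$. By (1), it suffices to find $j$ with $\mathbb E_\xi\,\rho(\max\{P_j,\theta\})\ge\rho(p^*)-Ch^s$. Note that $\rho'(p)=1-F(p)-pf(p)$ is bounded and Hölder of order $s'=\min\{s,1\}$ on $[0,\infty)$.

*Case 1: $p^*>\theta$.* Then $\rho'(p^*)=0$, so $\rho(y)\ge\rho(p^*)-C|y-p^*|^{1+s'}$ for $y\ge\theta$. Choose $j$ with $|jh-p^*|\le h$. Then $|\max\{P_j,\theta\}-p^*|\le h(1+|\xi|)$, and the expected shortfall is at most $Ch^{1+s'}\le Ch^s$.

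*Case 2: $p^*=\theta$.* Choose the lowest candidate, which has $jh\le-1$. Then $\mathbb E_\xi(P_j-\theta)_+\le he^{-1/h}\le h^2$. As $\rho$ is Lipschitz, the expected shortfall is at most $Ch^2\le Ch^s$.

This proves (7). The event that some buyer is unsafe contributes at most $Ne^{-t}\le1$ to the loss. Otherwise we apply Lemma 4.3, where $\epsilon^{-1}=C_0Nh^s/\gamma$. Since $\mathbb EZ\le4\sqrt N\le CNh^s$, the loss is at most $CNh^s\ln(5/h)$, which gives the claim. □

The small error can be moved from truthfulness to envy-freeness.

**Corollary 4.6.** *In the setting of Theorem 4.5, modify BEM so that it releases models only to safe buyers. The resulting auction is IR and truthful in expectation on every input, and all its winners pay the same price. In every $(s,\Lambda)$-smooth market it has $\delta\le e^{-t}$ and the same loss bound.*

*Proof.* An unsafe buyer receives nothing whatever she reports, and Lemma 4.2 applies to a safe buyer. When all buyers are safe, the outcome is that of BEM. The loss analysis above used only this event. □

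## 5 LOWER BOUNDS ON THE SELLER'S LOSS

With $t=2\ln N$, BEM has $\omega\le N^{-2}$ and loss $O(N^{(s+1)/(2s+1)}\ln^{7/5}N)$. We now show that this is optimal up to logarithmic factors.

**Theorem 5.1.** *For every $s>0$ there are $\Lambda_0,N_0,c>0$ such that the following holds for $\Lambda\ge\Lambda_0$, $N\ge N_0$ and $K=N$. Suppose that an auction has $\omega\le N^{-2}$ and $\delta\le1/N$ in every $(s,\Lambda)$-smooth market with i.i.d. scores. Then, in one such market, its loss is at least*
$$cN^{3/5}\ \text{ if }s\ge2,\qquad cN^{(s+1)/(2s+1)}/\ln^2N\ \text{ if }s<2.$$

The proof uses markets with two nearly optimal prices. Earning the optimal profit forces the price to correlate with a certain statistic of the scores, while truthfulness limits that correlation. In this section, constants depend only on $s$, and $N$ is large.

### 5.1 Consequences of Profit and Truthfulness

Let $p\in[0,1]$ be the winners' common payment if the outcome is single-price and has a winner. Otherwise let $p=1$. On single-price outcomes, the profit is almost surely at most $\mathsf{Rev}(p)+1$. Also $\mathbb E\,\mathsf{OPT}\ge N\max\rho$. By (1), if $\delta\le1/N$, $\ell\ge12/\sqrt N$ and the loss is at most $N\ell/2$, then
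$$\mathbb E[\max\rho-\rho(p)]\le\ell.\tag{8}$$

**The base market.** Let $w(z)=(z-\frac13)^2(z-\frac23)^2$ and $\psi(z)=(1-w(z))/(5z)$. On $(0,1]$ we have $w\le4/81$ and $|w'|\le4/9$, so $\psi'<0$.

Choose a smooth nondecreasing $\chi_1$ with $\chi_1(y)\le y$ everywhere, $\chi_1(y)=y$ for $y\le0.9$, and $\chi_1(y)=1$ for $y\ge2$. Choose a smooth nonincreasing $\chi_2$ that equals $1$ up to $0.9$ and $0$ from $1$ on. Define $1-F_0(z)=\chi_1(\psi(z))\chi_2(z)$ on $(0,1]$.

The density of $F_0$ is smooth on $\mathbb R$, supported in $[0,1]$, and positive on $[1/4,0.9]$. Let $\bar z$ equal $1/3$ if $z<1/2$ and $2/3$ otherwise. The revenue curve $\rho_0$ of $F_0$ satisfies
$$\rho_0(\tfrac13)=\rho_0(\tfrac23)=\tfrac15,\qquad \rho_0(z)\le\tfrac15-\tfrac1{180}(z-\bar z)^2\quad(0\le z\le1).\tag{9}$$
All markets below have i.i.d. scores. Their distribution functions differ from $F_0$ only on $I_0=[1/2,5/6]$, and their densities satisfy $c\le f\le C$ on $[1/2,0.9]$.

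**A statistic.** For a Lipschitz function $H$ supported in $I_0$, let
$$S(H)=\sum_{i:\phi_i\in I_0}\frac{H'(\phi_i)}{f(\phi_i)}.$$
For fixed $H$, $\mathbb ES(H)=0$. If $H$ is smooth and $Q$ is a bounded function of the scores and the outcome, differentiating the product density gives
$$\frac d{d\tau}\mathbb E_{F+\tau H}[Q]\Big|_{\tau=0}=\mathbb E_F[Q\,S(H)].\tag{10}$$

Given a weight function $\zeta$, put
$$H_p(z)=\zeta(z)(z-p)_+,\qquad H_p'(z)=\zeta'(z)(z-p)_++\zeta(z)\mathbf 1[z>p].$$

**Lemma 5.2.** *Let $\zeta\ge0$ be Lipschitz and supported in $I_0$, and let $\zeta'$ have total variation $V$. If $\omega\le N^{-2}$ and $\delta\le1/N$, then the auction's price satisfies $\mathbb E\,S(H_p)\le CV$.*

*Proof.* Both $|\zeta|$ and $|\zeta'|$ are at most $V$. Let $U(z)$ and $X(z)$ be buyer $i$'s expected utility and winning probability when she truthfully reports $z$, averaged over the other scores. Put $d=1/N$. A buyer with score $z+d$ can report $z$, so
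$$U(z+d)+\omega_i(z+d)\ge U(z)+dX(z).$$
Multiply by $\zeta(z)$ and integrate. The term with $\omega_i$ contributes at most $CV\omega$. Since $|U|\le1$ on $[0,1]$,
$$\int\zeta(z)\big(U(z+d)-U(z)\big)dz=\int U(z)\big(\zeta(z-d)-\zeta(z)\big)dz\le-d\int U\zeta'+d^2V.$$
Therefore $\int(\zeta'U+\zeta X)\le CV/N$. The left side equals
$$\mathbb E\Big[\frac{\zeta'(\phi_i)(\phi_ix_i-\mathsf{pay}_i)+\zeta(\phi_i)x_i}{f(\phi_i)}\Big].$$
On a single-price outcome, the numerator is at least $H_p'(\phi_i)$. The other outcomes introduce an error of at most $CV\delta$. Summing over $i$ proves the lemma. □

To bound fluctuations, define the signed measure
$$M(T)=\sum_{i:\phi_i\in T}\frac1{f(\phi_i)}-N|T|\qquad(T\subseteq I_0).$$
Since $\int H'=0$, we have $S(H)=\int H'\,dM$. For an interval $T$, let $M^*(T)$ be the supremum of $|M(T')|$ over intervals $T'\subseteq T\cap I_0$.

**Lemma 5.3.**

1. *For a fixed interval $T$, $\mathbb E\,M^*(T)^2\le CN|T|$.*
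2. *If $d\ge(\ln N)/N$, then $\mathbb E\sup_{|T|\le d}M^*(T)\le C\sqrt{Nd\ln N}$.*
3. *If $u$ vanishes outside $T\cap I_0$ and has total variation $V$ on $\mathbb R$, then $|\int u\,dM|\le VM^*(T)$.*

*Proof.* For (1), write each subinterval as a difference of two initial segments of $T$. Symmetrize, condition on the scores, and apply Doob's $L^2$ inequality to the partial sums in sorted order.

For (2), apply Bernstein's inequality and a union bound to the $O(N^2)$ intervals with endpoints on a grid of spacing $1/N$. Any other interval lies between two such intervals, which gives an additional error of $O(1)$.

For (3), write the positive and negative parts of $u$ as integrals of indicators of their level sets. These sets are unions of subintervals of $T$, and the number of subintervals integrates to at most $V$. □

### 5.2 The Case $s\ge2$

Fix a smooth $\Gamma$ with values in $[0,1]$, supported in $I_0$, and equal to $1$ on $[7/12,3/4]$. Consider the markets $F_0+\tau\Gamma$ with $|\tau|\le8\ell$. For $\ell$ below a small constant, they satisfy our conditions and have uniformly bounded Hölder norms.

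**Lemma 5.4.** *If (8) holds in all these markets, then in one of them*
$$\mathbb E\big[\mathbf 1[p<\tfrac12]\,S(\Gamma)\big]\ge\frac1{32\ell}\qquad\text{and}\qquad\mathbb E(p-\bar p)^2\le C\ell.$$

*Proof.* The revenue curve is $\rho_0(z)-\tau z\Gamma(z)$, and its maximum is at least $1/5$. So (8) and (9) give the second inequality for every $\tau$.

At $\tau=-8\ell$, every price below $1/2$ loses at least $16\ell/3$, so $\Pr[p<1/2]\le3/16$. At $\tau=8\ell$, every price of at least $1/2$ loses at least $4\ell$, so $\Pr[p<1/2]\ge3/4$. Hence the derivative of this probability is at least $1/(32\ell)$ at some $\tau$. Apply (10). □

*Proof of Theorem 5.1 for $s\ge2$.* Let $\ell=c_0N^{-2/5}$ for a small constant $c_0$, and suppose that the loss is always at most $N\ell/2$. Work in the market given by Lemma 5.4. On $I_0$, choose
$$\zeta(z)=\frac{\Gamma(z)}{\min\{z,2/3\}-1/3},$$
and set $\zeta=0$ elsewhere. Then $\zeta'$ has bounded variation, and $H_{1/3}-H_{2/3}=\Gamma$. Since $\mathbb ES(H_{2/3})=0$,
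$$\mathbb ES(H_{\bar p})=\mathbb E\big[\mathbf 1[p<\tfrac12]\,S(\Gamma)\big]\ge\frac1{32\ell}.\tag{11}$$
It remains to compare $p$ with $\bar p$. The derivative of $H_p-H_{\bar p}$ is
$$\zeta'(z)\big[(z-p)_+-(z-\bar p)_+\big]+\zeta(z)\big(\mathbf 1[z>p]-\mathbf 1[z>\bar p]\big).$$
The first term has variation at most $C|p-\bar p|$. The second has variation at most $C$ and is supported in the interval $T_p$ between $p$ and $\bar p$. By Lemma 5.3(3),
$$|S(H_p)-S(H_{\bar p})|\le C|p-\bar p|\,M^*(I_0)+CM^*(T_p).$$
By Cauchy–Schwarz and Lemma 5.3(1), the first term on the right has mean at most $C\sqrt{N\ell}$.

For the second, partition according to the least $n\ge0$ with $|p-\bar p|\le2^n\sqrt\ell$. The $n$-th event has probability at most $C4^{-n}$. On it, $T_p$ lies in one of two fixed intervals of length $2^{n+1}\sqrt\ell$. Cauchy–Schwarz and Lemma 5.3(1) now give
$$\mathbb EM^*(T_p)\le C\sum_{n\ge0}2^{-n}\big(N2^n\sqrt\ell\big)^{1/2}\le C\sqrt N\,\ell^{1/4}.$$
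Together with (11) and Lemma 5.2, this yields $1/(32\ell)\le C+C\sqrt N\,\ell^{1/4}$. This is false when $c_0$ is small and $N$ is large. □

### 5.3 The Case $s<2$

Rougher densities allow fluctuations larger than the sampling noise. We introduce them at every scale down to $N^{-1/(2s+1)}$.

*Proof of Theorem 5.1 for $s<2$.* Let $\ell=c_0N^{-s/(2s+1)}/\ln^2N$, and suppose again that the loss is always at most $N\ell/2$. Put $r=\ell^{1/3}$ and $I=[\frac23-r,\frac23+r]$. Let $\zeta(z)=\zeta_0((z-\frac23)/r)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$.

Let $q$ be the point of $I$ nearest to $p$, and let $y(p)=(\frac23-r-p)_+$. Then $H_p=y(p)\zeta+H_q$.

*Step 1: Decomposing $H_q$.* For $0\le j\le J$, let $\mathcal G_j$ be the uniform grid on $I$ with spacing $d_j=2r2^{-j}$. Choose $J$ so that $d_J$ is within a factor of two of $N^{-1/(2s+1)}$. Then $J=O(\ln N)$.

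Let $\lambda_{j,x}(q)$, for $x\in\mathcal G_j$, be the linear interpolation weights of $q$. They are nonnegative, sum to one, and have mean $q$. For a variable $\xi_0$ with a fixed smooth even density supported in $[-1,1]$, define
$$A_{j,q}(z)=\sum_{x\in\mathcal G_j}\lambda_{j,x}(q)\,\mathbb E(z-x-d_j\xi_0)_+.$$
This function is convex with slopes in $[0,1]$, and it equals $(z-q)_+$ when $|z-q|\ge2d_j$.

For $x\in\mathcal G_j$, put $W_{j,x}=\zeta\,(A_{j,x}-A_{j-1,x})$, with $A_{-1,x}=0$. It is supported in $I$, within distance $4d_j$ of $x$, and
$$|W_{j,x}^{(m)}|\le Cd_j^{1-m}\qquad(0\le m\le3).\tag{12}$$
The map $q\mapsto A_{j-1,q}$ is affine on each cell of $\mathcal G_j$. Hence the sum over levels telescopes, and
$$H_p=y(p)\zeta+\sum_{j=0}^J\sum_{x\in\mathcal G_j}\lambda_{j,x}(q)W_{j,x}+\Delta_q,\tag{13}$$
where $\Delta_q(z)=\zeta(z)\big((z-q)_+-A_{J,q}(z)\big)$. The derivative of $\Delta_q$ has variation at most $C$ and is supported within $2d_J$ of $q$. By Lemma 5.3,
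$$\mathbb E|S(\Delta_q)|\le C\sqrt{Nd_J\ln N}.\tag{14}$$

*Step 2: A family of markets.* Let $a_j=\min\{d_j^s,\ell/d_j\}/(J+1)$, and consider
$$F=F_0+\tau\zeta+\sum_{j,x}a_j\mu_{j,x}W_{j,x},\qquad\mu_{j,x}\in[0,1].$$
At each level, the supports overlap a bounded number of times. By (12), the last sum is therefore at most $C_1\ell$ in absolute value. Its derivative has sup norm at most $Cr^s$ and Hölder norm at most $C\sum_ja_jd_j^{-s}\le C$.

Let $C_2=2C_1+200$ and restrict $|\tau|\le C_2\ell$. Then $\|\tau\zeta'\|_s\le C\ell r^{-1-s}$, which tends to zero because $s<2$. So all these functions $F$ define markets that satisfy our conditions, with uniformly bounded Hölder norms.

Draw $\tau$ uniformly from its range. Draw the $\mu_{j,x}$ independently from the density $\nu e^{\nu\mu}/(e^\nu-1)$ on $[0,1]$, where $\nu=\ln(2^J+2)$. Write $\mathrm{Av}$ for the average over these parameters.

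*Step 3: The first term of (13).* Fix $\mu$. At $\tau=-C_2\ell$, we have $\rho(2/3)\ge1/5+100\ell$, while $\rho\le1/5$ outside $I$. So (8) gives $\mathbb Ey(p)\le0.01$.

At $\tau=C_2\ell$, we have $\rho(1/3)=1/5$, while $\rho(z)\le1/5-100\ell$ for all $z\ge1/2$. For $|z-2/3|\le r/2$ this follows from the choice of $C_2$. For the other $z$ it follows from (9), since $r^2/\ell\to\infty$. Thus $\mathbb Ey(p)\ge0.99(1/6-r)\ge0.15$. By (10),
$$\mathrm{Av}\,\mathbb E[y(p)S(\zeta)]=\mathrm{Av}\,\partial_\tau\mathbb Ey(p)\ge\frac1{16C_2\ell}.\tag{15}$$

*Step 4: The double sum in (13).* Let $Q_{j,x}=\mathbb E\lambda_{j,x}(q)$, viewed as a function of the parameters. These functions are nonnegative, and $\sum_xQ_{j,x}=1$. Integration by parts in $\mu_{j,x}$ gives
$$\mathrm{Av}\,\frac{\partial Q_{j,x}}{\partial\mu_{j,x}}\ge-\frac\nu{e^\nu-1}-\nu\,\mathrm{Av}\,Q_{j,x}.$$
Summing over the $2^j+1$ grid points and using (10), we obtain
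$$\mathrm{Av}\sum_x\mathbb E[\lambda_{j,x}(q)S(W_{j,x})]\ge-\frac{2\nu}{a_j}.\tag{16}$$
Moreover, $\sum_j\nu/a_j\le C\ln^2N\,(d_J^{-s}+r/\ell)$.

*Step 5: Contradiction.* Lemma 5.2 gives $\mathbb ES(H_p)\le C/r$ in every market of the family. Combining this with (13)–(16),
$$\frac1{16C_2\ell}\le\frac Cr+C\ln^2N\Big(d_J^{-s}+\frac r\ell\Big)+C\sqrt{Nd_J\ln N}.$$
The two terms containing $r$ are $o(1/\ell)$. The others total at most $CN^{s/(2s+1)}\ln^2N=Cc_0/\ell$. This is a contradiction when $c_0$ is small and $N$ is large. □

**Remark 2.** The hard markets fit the test-noise model of [11]. Take $v_i=1$, $\bar\alpha_i=\mathbb E\phi_i$ and $\eta_i=\phi_i-\bar\alpha_i$. This noise is bounded with mean zero, and so it is sub-Gaussian.

### 5.4 Buyers Who Know the Coins

Theorem 4.5 takes expectations over the price lottery. This cannot be avoided.

**Proposition 5.5.** *For every $s>0$ there are $\Lambda_0,N_0,c>0$ such that the following holds for $\Lambda\ge\Lambda_0$, $N\ge N_0$ and $K=N$. Suppose that an auction always produces single-price outcomes and has loss at most $cN$ in every $(s,\Lambda)$-smooth market. Then in one such market, with probability at least $c/N$, some buyer who knows the coins and the other reports can strictly gain by lying.*

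*Proof.* Apply Lemma 5.4 with $\ell$ a small constant. It gives a market in which
$$\sum_i\mathbb E\int_{I_0}\Gamma'(z)\,\mathbf 1[p_i(z)<\tfrac12]\,dz\ge\frac1{32\ell}.$$
Here $p_i(z)$ is the price when buyer $i$ reports $z$, and the expectation is over the coins and the other scores.

Fix these, and suppose that $p_i(z_0)<1/2$ for some $z_0\in I_0$, since otherwise the integral is zero. Every score $z\in I_0$ with $p_i(z)\ge1/2$ then gains strictly by reporting $z_0$. Because $\int\Gamma'=0$, the integral equals $-\int_{I_0}\Gamma'(z)\mathbf 1[p_i(z)\ge\frac12]\,dz$. This is at most $C$ times the conditional probability that buyer $i$ can gain. These probabilities therefore have expected sum at least a positive constant, and one of the $N$ buyers gives the claim. □

## 6 RELATED WORK

**Data market.** Models have been priced through versioning [5] and through auctions [1]. Our setting, including the use of scores and the cap on winners, comes from Li et al. [11]. Their profit guarantees for EM and RSM need no smoothness. Ours uses smoothness to obtain the main advantages of both mechanisms, at a larger loss than RSM.

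**Digital goods auctions.** The closest earlier work is that of Goldberg and Hartline [8]. Besides their impossibility theorem, they give competitive auctions that violate truthfulness or envy-freeness with vanishing probability. Theorem 4.5 and Corollary 4.6 parallel these two relaxations. Their guarantees hold for worst-case inputs. Ours take probability over the scores and use expected utility over the price, which makes exponentially small errors possible.

BEM builds on the exponential mechanism of McSherry and Talwar [12], and Lemma 4.2 uses the convexity characterization of Myerson [13]. Nissim et al. [16] combine low influence with a lottery that penalizes lies. They obtain exact truthfulness for finite type spaces, using imposition. Our lotteries play a similar role against large lies, but continuous scores also require the cancellation in (3). Segal [17] prices each buyer using the other buyers' bids, which gives exact truthfulness with individual prices.

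**Incentives in large markets.** Lavi et al. [10] and Deng et al. [6] study the auction that posts the empirically optimal price. For i.i.d. values, Deng et al. bound the gain from lying by $O(N^{-1/3}\log^2N)$ for values in a fixed interval $[1,D]$, and by $O(N^{-1/2}\log^3N)$ under a monotone hazard rate.

For finite type spaces, Azevedo and Budish [2] show that envy-freeness implies vanishing gains from lying, and Nguyen et al. [15] use a random grid to make all agents truthful with probability tending to one. Exact truthfulness in large assignment markets is known when utility gaps are bounded below [9, 14]. Continuous scores have no such gaps.

**Techniques.** Adversarial inputs perturbed by noise are the subject of smoothed analysis [18]. Kernels with vanishing moments and the choice of bandwidth in (6) are standard in density estimation [19]. The use of (10) and integration by parts against a prior follows the van Trees inequality [7] and score attacks in differential privacy [4]. Here the constraint on the correlation comes from incentives, through Lemma 5.2.

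## 7 CONCLUSIONS

With risk-neutral buyers and independent, smoothly distributed scores, a seller can post one price, lose a vanishing amount per buyer, and make manipulable profiles exponentially rare. For unlimited supply and a large enough Hölder bound, the optimal loss subject to $\omega\le N^{-2}$ is $N^{(s+1)/(2s+1)}$ for $s\le2$ and $N^{3/5}$ for $s\ge2$, up to logarithmic factors.

Several questions remain. We have not shown that the dependence on $t$ in Theorem 4.5 is optimal, and we have not tuned the constants for small markets. BEM also needs a bound on the smoothness of the scores, and it would be useful to know whether an auction can adapt to an unknown one.
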